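# Sharp convergence rates of Dropout on shallow linear neural networks from almost every initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic speed of gradient flow on the objective that *Dropout* and *Dropconnect* induce on a shallow linear neural network. Senen-Cerda and Sanders proved exponential convergence near generic minimizers, under two assumptions and with a partly implicit rate. We treat every nonzero data matrix, every minimizer, and almost every initialization. Outside a finite, explicit set of dropout probabilities, almost every trajectory avoids the degenerate minimizers and converges exponentially. On that set, almost every trajectory converges exactly like $t^{-1/2}$. We bound the implicit rate explicitly and show that the bound has the right worst-case order in the width. Finally, for wide networks with balanced random initialization and a data matrix that is not invertible, we obtain the rate in closed form in every output dimension.

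## 1 Introduction

*Dropout* [13] and *Dropconnect* [26] regularize a neural network (NN) by training a random subnetwork at each step. The first keeps each hidden node with probability $p$, and the second does the same with each edge. For a linear NN with one hidden layer of width $f$ and whitened data $Y$, averaging over the subnetworks gives a regularized matrix factorization problem. Its global minimizers were described in [7, 17]. For tied weights and weak regularization, [17] also shows that all other stationary points are strict saddles.

Less is known about the speed of training. There are results for ReLU networks under a margin condition [16], for projected stochastic iterates [22], and for linear regression [8]. Without dropout, Łojasiewicz exponents and global exponential rates for matrix factorization are obtained in [15, 27]. Those rates rest on symmetries and conservation laws that the dropout regularizer breaks.

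The closest work, and to our knowledge the best rate for the present problem, is due to Senen-Cerda and Sanders [21, Theorem 1]. They assume that the positive singular values of $Y$ are distinct, and that some balanced minimizer has an orthogonal factor without zero entries. They then show that gradient flow started *near a generic minimizer* converges exponentially. Near a balanced minimizer their rate is the minimum of a spectral gap and an implicit constant $\zeta_W>0$, which they evaluate when the optimal product has rank one.

This leaves three questions. What happens at the nongeneric minimizers, and can they attract a positive fraction of the trajectories? How small can $\zeta_W$ be? Which rate does a randomly initialized network attain? This paper addresses all three.

### 1.1 Summary of results

Let $r$ be the rank of $Y$. Theorem 1 shows that for almost every initialization the flow converges to a global minimizer $W_\infty$, with

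$$
\|W(t)-W_\infty\|\asymp
\begin{cases}
t^{-1/2}&\text{for at most } r-1 \text{ explicit values of } p,\\
\mathrm e^{-\omega t}&\text{for all other } p .
\end{cases}
$$

The main point is that degenerate *global minimizers* are avoided. They can exist for every $p$, and each of them attracts some trajectory at speed $t^{-1/2}$.

Theorem 2 decides for every minimizer whether local exponential convergence holds. Theorem 3 replaces $\zeta_W$ by an explicit bound. It also shows that for $r\ge2$ the worst balanced minimizer has $\zeta_W=O(f^{-2})$, in contrast with the rate of order $f^{-1}$ for $r=1$.

Theorem 4 shows that balanced random initialization avoids this worst case. If $Y$ is not an invertible square matrix, then almost surely, as $f\to\infty$,

$$
\omega\sim\frac{2p(1-p)\|Y\|_*}{pf+(1-p)r}\ \text{ for Dropout},\qquad
\omega\sim\frac{2p^2(1-p^2)\|Y\|_*}{p^2f+(1-p^2)r}\ \text{ for Dropconnect}. \tag{1}
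$$

Here $\|Y\|_*$ is the nuclear norm. For $r\neq2$, equality holds at all large widths. For one output, (1) is the local rate of [21, Proposition 1].

Several ideas come from other settings. Orthogonally decomposable frames are known to cause the singularities of frame varieties [9, 18]. Casazza, Fickus and Mixon [5] obtain linear convergence for the frame potential away from such frames, and we adapt their device of cutting a spectrum at midpoints. A global convergence theorem for a related frame energy is in [4]. Our gradient inequality is modeled on Neeman's inequality for moment maps [19]. Blow-up was used to exclude non-strict saddles in [1]; we apply it on center manifolds, along strata of minimizers.

**Outline of the paper.** Section 2 fixes notation, and Section 3 states and discusses the results. Section 4 divides the proofs into steps, which are carried out in the Appendix. Section 5 concludes.

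## 2 Preliminaries

### 2.1 The risk function and its gradient flow

Let $Y\in\mathbb R^{e\times h}$. We write the weights as $W=(U,V)\in\mathbb R^{e\times f}\times\mathbb R^{h\times f}$, with columns $u_i,v_i$, so that the NN computes $UV^T$. Put $R=Y-UV^T$ and $m_i=|u_i||v_i|$. Unmarked matrix norms are Frobenius norms. As in [21], we study

$$
\mathcal I(W)=\|Y-UV^T\|^2+\lambda\sum_{i=1}^f m_i^2 ,
$$

with $\lambda=(1-p)/p$ for Dropout and $\lambda=(1-p^2)/p^2$ for Dropconnect. The unscaled risks are $\mathcal I(\sqrt p\,W)$ and $\mathcal I(pW)$. Their rates are those of $\mathcal I$ multiplied by $p$ and $p^2$, respectively.

The gradient flow is

$$
\dot u_i=2Rv_i-2\lambda|v_i|^2u_i,\qquad \dot v_i=2R^Tu_i-2\lambda|u_i|^2v_i. \tag{2}
$$

It conserves $c_i=|u_i|^2-|v_i|^2$, and each $(u_i,v_i)$ solves a homogeneous linear equation. Hence the manifolds

$$
\mathcal L_c=\{W:\ |u_i|^2-|v_i|^2=c_i\ \text{ and }\ (u_i,v_i)\ne0\ \text{ for all }i\}
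$$

are invariant. We call the points of $\mathcal L_0$ *balanced* (they are diagonally balanced in the terminology of [21]). The $m_i$ stay bounded along the flow. So every trajectory is bounded, and by Łojasiewicz's theorem it converges to a stationary point $W_\infty$.

The risk is invariant under the *rescalings* $(U,V)\mapsto(U\Lambda,V\Lambda^{-1})$, where $\Lambda$ is positive and diagonal. The tangent space $S_W$ of the rescaling orbit is spanned by the $f$ vectors $(u_i,-v_i)$. It is also the normal space of $\mathcal L_c$.

### 2.2 The set of global minimizers

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, with $\sigma_j=0$ for $j>r$. Let $\alpha>0$ be the unique solution of

$$
f\alpha=\lambda\sum_{j\le f}(\sigma_j-\alpha)_+ . \tag{3}
$$

Put $\tau=\alpha/\lambda$, and $\theta_j=(\sigma_j-\alpha)_+$ for $j\le f$. Let $\rho$ be the number of positive $\theta_j$, and let $\Theta=\mathrm{Diag}(\theta_1,\dots,\theta_\rho)$. Then

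$$
\sum_{j\le f}\theta_j=f\tau,\qquad \alpha=\frac{\lambda(\sigma_1+\dots+\sigma_\rho)}{f+\lambda\rho}.
$$

Let $\mathcal Q$ be the set of pairs $(P,Q)$ of matrices with $\rho$ orthonormal columns such that $YQ=P(\Theta+\alpha I)$ and $Y^TP=Q(\Theta+\alpha I)$. By a *frame* we mean a matrix $X\in\mathbb R^{\rho\times f}$ with $XX^T=\Theta$ whose columns satisfy $|x_i|^2=\tau$. The set of global minimizers is

$$
M=\{(PX\Lambda,\,QX\Lambda^{-1}):\ (P,Q)\in\mathcal Q,\ X\text{ a frame},\ \Lambda\text{ positive diagonal}\}. \tag{4}
$$

This is essentially known [17, 21], and we rederive it in Proposition 1. We write $\mathcal E=\mathcal I-\min\mathcal I$.

The Gram matrix $G=X^TX$ is determined by the minimizer, and its eigenvalues are $\theta_1,\dots,\theta_f$. We call $X$ *connected* if the graph on $[f]$ with edges $\{ij:G_{ij}\neq0\}$ is connected.

**Definition.** A minimizer $W$ is *nondegenerate* if $M$ is a smooth manifold near $W$ and $T_WM=\ker\nabla^2\mathcal I(W)$. We write $\omega_W$ for the smallest positive eigenvalue of $\nabla^2\mathcal I(W)$. A trajectory is *slow* if

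$$
\|W(t)-W_\infty\|\asymp t^{-1/2}\quad\text{and}\quad\mathcal E(W(t))\asymp t^{-2}\qquad(t\to\infty).
$$

Locally $\mathcal E=O(d(\cdot,M)^2)$, so a slow trajectory does not approach $M$ exponentially.

## 3 Results

### 3.1 Assumptions and constants

We assume only that $Y\ne0$, $\lambda>0$ and $f\ge2$. (For $f=1$ the problem is ordinary rank-one factorization of $Y/(1+\lambda)$.)

We call $\lambda$ *borderline* if $\rho<f$ and $\sigma_{\rho+1}=\alpha$. Since $\alpha<\sigma_1$ and $\alpha$ increases strictly with $\lambda$, there are at most $r-1$ borderline values.

Let $\mathcal S=\{\pm\sigma_k:\rho<k\le r\}$, with $0$ added if $\max(e,h)>r$. Let $\beta$ be the smallest positive number of the form $2(\theta_j+\alpha-s)$ with $j\le f$ and $s\in\mathcal S$. If $\mathcal S$ is empty, put $\beta=\infty$. For nonempty $\mathcal S$ and nonborderline $\lambda$, we have $\beta=2(\alpha-\sigma_{\rho+1})$ if $\rho<f$, and $\beta=2(\sigma_f-\sigma_{f+1})$ if $\rho=f$ and $\sigma_f>\sigma_{f+1}$.

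For a frame $X$, define

$$
\zeta_X=4\min\Bigl\{\|AX-XD\|^2:\ \|A\|^2+\tfrac1\lambda\|D\|^2=1,\ \ \operatorname{Tr}A+\tfrac1\lambda\operatorname{Tr}D=0\Bigr\}, \tag{5}
$$

where $A$ is symmetric $\rho\times\rho$ and $D$ is diagonal $f\times f$. The choice $A=0$ shows that $\zeta_X\le4\alpha$. Finally, put

$$
\kappa_c=\frac{|c|_\infty}{2\tau}+\sqrt{1+\frac{|c|_\infty^2}{4\tau^2}} .
$$

### 3.2 Convergence rates of gradient flow

**Theorem 1.** *Fix $c\in\mathbb R^f$, with all $c_i\ne0$ in case $e=h=1$. For almost every $W(0)\in\mathcal L_c$, the limit $W_\infty$ is a global minimizer and the following holds.*

*(a) If $\lambda$ is not borderline, then $W_\infty$ is nondegenerate, and $\exp(\omega_{W_\infty}t)\,(W(t)-W_\infty)$ has a nonzero limit.*

*(b) If $\lambda$ is borderline, then the trajectory is slow.*

*The same is true for Lebesgue-almost every $W(0)$. Moreover, every trajectory that converges to a minimizer either converges exponentially or is slow.*

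The next theorem gives the local picture at every minimizer.

**Theorem 2.** *Let $W\in M\cap\mathcal L_c$ have frame $X$.*

*(a) $W$ is nondegenerate if and only if $\lambda$ is not borderline and either $X$ is connected or $G=\tau I$.*

*(b) Let $W$ be nondegenerate and $\epsilon>0$. Every trajectory starting close enough to $W$ satisfies*
$$d(W(t),M)\le \mathrm e^{-(\omega_W-\epsilon)t}\,d(W(0),M)\qquad(t\ge0).$$
*If $X$ is connected, then*
$$\kappa_c^{-1}\min\{\beta,\zeta_X\}\le\omega_W\le\kappa_c\min\{\beta,\zeta_X\}. \tag{6}$$
*In particular $\omega_W=\min\{\beta,\zeta_X\}$ if $W$ is also balanced. If $G=\tau I$, then (6) holds with $4\min\{\alpha,\tau\}$ in place of $\zeta_X$.*

*(c) If $W$ is degenerate, then some slow trajectory converges to $W$.*

To bound $\zeta_X$ in terms of the data, we introduce

$$
\gamma=\min_{\emptyset\ne J\subsetneq[f]}\Bigl|\sum_{j\in J}(\theta_j-\tau)\Bigr|,\qquad
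g=\min_{\theta_j\ne\theta_l}\frac{|\theta_j-\theta_l|}{\theta_j+\theta_l},
$$

with $g=1$ if all $\theta_j$ are equal.

**Theorem 3.** *All frames are connected if and only if $\gamma>0$. Every frame satisfies*
$$\zeta_X\ \ge\ \frac{2\lambda\,\min\{2\theta_\rho,\ g\gamma\}}{(\rho+1)(f+\lambda\rho)}. \tag{7}$$
*If $\rho\ge2$ and $\theta_\rho\ge3\tau$, then $\gamma\le\tau/2$ and some frame has $\zeta_X\le9\alpha\gamma/\theta_\rho$.*

Our last result concerns random initialization. Let $\hat u_i,\hat v_i$, $i\ge1$, be independent and uniform on the unit spheres of $\mathbb R^e$ and $\mathbb R^h$. At width $f$, start from $(u_i,v_i)=s_i(\hat u_i,\hat v_i)$. The vector of scales $s\in(0,\infty)^f$ is independent of the directions and has an arbitrary density, which may depend on $f$.

**Theorem 4.** *Fix $Y$ and $\lambda$, with $e+h\ge3$. Almost surely, the conclusion of Theorem 1(a) holds for all large $f$, and its rate $\omega_f$ satisfies the following. If $\max(e,h)>r$, then*
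$$\omega_f=(1+o(1))\,\frac{2\lambda\|Y\|_*}{f+\lambda r}\qquad(f\to\infty),$$
*and for $r\ne2$ the term $o(1)$ is zero for all large $f$. If $e=h=r$, then all limit points of $f\omega_f$ lie in $[\,2\lambda\|Y\|_*,\ 4\lambda\|Y\|_*\,]$.*

### 3.3 Discussion

**An explicit global rate.** Suppose that $\gamma>0$ and that $\lambda$ is not borderline. For given $f$ and $\lambda$, this excludes only finitely many linear relations among the singular values. Theorems 1–3 then bound the rate of almost every trajectory from below in terms of $Y$, $f$, $\lambda$ and the initial imbalance $c$ alone.

**Degenerate minimizers.** For $Y=I_2$ and $f=4$ we have $\theta=(2\tau,2\tau,0,0)$, so degenerate minimizers exist for every $p$. Theorem 1(a) still gives exponential convergence from almost every point.

**Borderline values.** Let $Y=\mathrm{Diag}(3,1)$, $f=2$ and $\lambda=1$, which is Dropout with $p=1/2$. Both assumptions of [21] hold. However $\alpha=\sigma_2$, so almost every trajectory is slow. The explicit term in the rate of [21, Theorem 1] vanishes here, and that theorem has to be read as excluding borderline $\lambda$.

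**Width.** Fix $\lambda$ and $Y$ with $r\ge2$, and let $f\to\infty$. Then $\rho=r$, the quantities $g$ and $\theta_\rho$ stay bounded below, and $\alpha\asymp1/f$. The two bounds of Theorem 3 therefore match:
$$\min_X\zeta_X\asymp\gamma/f=O(f^{-2}).$$
By Theorem 4, balanced random initialization nevertheless selects a minimizer with rate of order $1/f$.

**Imbalance.** The lower bound in (6) is attained. Let $e=1<h$, and let all $c_i$ equal $-a<0$. Then $\beta=2\alpha$, $\zeta_X=4\alpha$ and $u_i^2=\tau/\kappa_c$. A direction $(0,bw^T)$ with $Yb=0$ and $Uw=0$ is an eigenvector of the Hessian with eigenvalue $2\alpha/\kappa_c$. For fixed $a$ this is asymptotic to $2\lambda\sigma_1^2/(af^2)$. Some balance is therefore necessary in Theorem 4.

## 4 Proofs

### 4.1 Overview

- *Step 1* is a preliminary reduction: it excludes saddle points by the usual stable manifold method.
- *Step 2* separates the risk into a part with a smooth set of minimizers and a penalty on the diagonal of $G$, and computes the Hessian.
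- *Step 3* proves a rounding lemma. It yields Theorem 3, and also a gradient inequality at every minimizer.
- *Steps 4 and 5* show that, for nonborderline $\lambda$, a degenerate minimizer can be approached slowly only along unstable directions.
- *Step 6* identifies the frames selected by wide random networks.

### 4.2 Key steps

The statements below are proved in Appendix B.

*Step 1.*

**Proposition 1.** *The set of minimizers is (4), and at every other stationary point the Hessian has a negative eigenvalue. For $c$ as in Theorem 1, almost every trajectory in $\mathcal L_c$ converges to a point of $M$.*

*Step 2.* On the open set where all $m_i>0$, write

$$
\mathcal E=\mathcal K+\lambda|\Psi|^2,\qquad \Psi=(m_i-\tau)_{i\le f},\qquad \mathcal K=\|R\|^2+2\alpha\sum_i m_i-\text{const}.
$$

Define $\bar M$ as in (4), but with $|x_i|^2=\tau$ relaxed to $x_i\ne0$. The restriction of $\Psi$ to $\bar M$ is $\psi=(G_{ii}-\tau)_i$. Its entries sum to zero, and $M=\psi^{-1}(0)$.

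Let the columns of $P_\alpha$ and $Q_\alpha$ be matching orthonormal bases of the singular spaces of $Y$ for the singular value $\alpha$, if there is one. For $y=(PX\Lambda,QX\Lambda^{-1})\in\bar M$, put

$$
B_y=\{(P_\alpha w\Lambda,\ Q_\alpha w\Lambda^{-1}):\ w\text{ a matrix with }wX^T=0\}.
$$

This space is nonzero exactly when $\lambda$ is borderline.

**Proposition 2.** *(a) $\bar M$ is a smooth submanifold on which $\mathcal K$ and $\nabla\mathcal K$ vanish. At $y\in\bar M$, the Hessian of $\mathcal K$ is positive semidefinite with kernel $T_y\bar M\oplus B_y$.*

*(b) If $X$ is connected or $G=\tau I$, then the bounds on $\omega_W$ in Theorem 2(b) hold.*

*Step 3.* If a projection nearly commutes with $G$, then its trace against $G$ is close to a sum of eigenvalues. The error is *quadratic* in the commutator.

**Lemma 1.** *Let $G$ be symmetric with eigenvalues $\theta_1\ge\dots\ge\theta_f$. Let $\Pi$ be an orthogonal projection, with entries $\pi_{jl}$ in a corresponding orthonormal eigenbasis. Then there is a set $J\subseteq[f]$ with $|J|=\operatorname{rk}\Pi$ and*
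$$\Bigl|\operatorname{Tr}(G\Pi)-\sum_{j\in J}\theta_j\Bigr|\le2\sum_{j<l}(\theta_j-\theta_l)\pi_{jl}^2 .$$

We deduce Theorem 3 from this in Appendix B.4. The second consequence is the following.

**Proposition 3.** *Near every minimizer, $\mathcal E^{3/4}\le C\|\nabla\mathcal E\|$ for some constant $C$.*

Along a trajectory converging to a minimizer, this gives $\dot{\mathcal E}\le-C^{-2}\mathcal E^{3/2}$ and $\|\dot W\|\le-4C\frac{d}{dt}\mathcal E^{1/4}$ for large $t$. Integration yields

$$
\|W(t)-W_\infty\|=O\bigl(\mathcal E(W(t))^{1/4}\bigr),\qquad \mathcal E(W(t))=O(t^{-2}). \tag{8}
$$

*Step 4.* Let $W\in M$, $H=\nabla^2\mathcal I(W)$ and $z\in\ker H$. By minimality, the third derivative $\mathcal I^{(3)}$ vanishes on $(\ker H)^3$. Along a curve $W+sz+s^2\phi+O(s^3)$ we therefore have

$$
s^{-4}\mathcal E\to\tfrac12H[\phi,\phi]+\tfrac12\mathcal I^{(3)}[z,z,\phi]+\tfrac1{24}\mathcal I^{(4)}[z,z,z,z].
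$$

Let $F_W(z)$ be the minimum of the right-hand side over $\phi$. This defines a nonnegative quartic form on $\ker H$. The minimum is attained exactly when $H\phi+\frac12\mathcal I^{(3)}[z,z,\cdot]=0$, that is, when $\nabla\mathcal I=O(s^3)$ along the curve.

Composing curves with rescalings shows that $F_W$ is invariant under translation by $S_W$. If $W$ is nondegenerate, then each $z$ is the velocity of a curve in $M$, so $F_W\equiv0$.

**Proposition 4.** *(a) If the condition in Theorem 2(a) holds, then $W$ is nondegenerate. Otherwise $F_W\not\equiv0$.*

*(b) If $\lambda$ is not borderline and $F_W(z)>0$, then there are $z'\in\ker H$ and $a>0$ with $F_W(z+sz')=F_W(z)-as^2+O(s^4)$.*

*Step 5.* Blowing up a center manifold turns Proposition 4(b) into a linear instability.

**Proposition 5.** *Fix $c\in\mathbb R^f$. Null sets refer to initial points in $\mathcal L_c$.*

*(a) Near a nondegenerate minimizer, the distance estimate of Theorem 2(b) holds. Every trajectory with a nondegenerate limit converges exponentially. Outside a null set, $\exp(\omega_{W_\infty}t)(W(t)-W_\infty)$ then has a nonzero limit.*

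*(b) A trajectory converging to a degenerate minimizer either converges exponentially or is slow. The exponential case occurs only on a null set. Every degenerate minimizer is the limit of a slow trajectory.*

*(c) If $\lambda$ is not borderline, then the trajectories converging to degenerate minimizers form a null set.*

Theorem 2 now follows from Propositions 2(b), 4(a) and 5(a,b). Theorem 1 on $\mathcal L_c$, including its last assertion, follows from Propositions 1 and 5. The statement for Lebesgue measure follows by Fubini's theorem, since $W\mapsto c$ is a submersion off a null set.

*Step 6.* An *angular Gaussian* law [25] is the law of $\xi/|\xi|$, where $\xi$ is a centered Gaussian vector with invertible covariance.

**Proposition 6.** *In the setting of Theorem 4, let $X$ be a frame of the limit at width $f$. Almost surely, every sequence of widths tending to infinity has a subsequence along which the empirical law of the unit vectors $x_i/\sqrt\tau$ converges to an angular Gaussian law in $\mathbb R^r$.*

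**Lemma 2.** *If $x$ is angular Gaussian in $\mathbb R^r$ and $A$ is symmetric, then*
$$2\,\mathbb E(x^TAx)^2\le\mathbb E|Ax|^2+(\mathbb E\,x^TAx)^2 .$$
*If $r\ge3$, equality holds only for multiples of the identity.*

*Proof of Theorem 4.* For large $f$ we have $\rho=r<f$ and $\alpha=\lambda\|Y\|_*/(f+\lambda r)$, and $\lambda$ is not borderline. The initial law is absolutely continuous on $\mathcal L_0$. Theorems 1 and 2 thus give $\omega_f=\min\{\beta,\zeta_X\}$ almost surely. Here $\beta=2\alpha$ if $\max(e,h)>r$, and $\beta=\infty$ otherwise. As $\zeta_X\le4\alpha$, it suffices to show that $\liminf\zeta_X/\alpha\ge2$, with strict inequality for $r\ne2$.

Pass to a subsequence that attains the lower limit and along which the convergence in Proposition 6 holds. Put $\phi_i=x_i^TAx_i/\tau$. By Lemma 2 and compactness of the unit sphere of symmetric matrices, there is a $\vartheta\in[0,\frac12]$ such that

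$$
\tau\sum_i\phi_i^2\le(\vartheta+o(1))\|AX\|^2\qquad\text{uniformly over }A\text{ with }\sum_i\phi_i=0.
$$

We can take $\vartheta<\frac12$ if $r\ne2$; for $r=1$ the constraint forces $A=0$.

Fix $\eta\in(\vartheta,1)$. For such $A$ and any $D=\mathrm{Diag}(d_i)$, the inequality $2d_i\phi_i\le\eta d_i^2+\phi_i^2/\eta$ gives

$$
\|AX-XD\|^2\ge(1-\eta)\tau\|D\|^2+\Bigl(1-\frac{\vartheta+o(1)}\eta\Bigr)\theta_r\|A\|^2\ge(1-\eta)\,\alpha\Bigl(\|A\|^2+\frac{\|D\|^2}\lambda\Bigr)
$$

for large $f$, because $\alpha\to0$ and $\theta_r\to\sigma_r$.

Any pair $(A,D)$ admissible in (5) can be shifted by a multiple of $(I,I)$ so that $\sum_i\phi_i=0$. The shift preserves $AX-XD$, and by the trace constraint it cannot decrease $\|A\|^2+\|D\|^2/\lambda$. Hence $\liminf\zeta_X/\alpha\ge4(1-\vartheta)$. ∎

## 5 Conclusion

For every nonzero data matrix, gradient flow with dropout on a shallow linear NN converges exponentially from almost every initialization, except at finitely many dropout probabilities where the speed is $t^{-1/2}$. For data of rank at least two, the exponent depends strongly on the selected minimizer: it can be $O(f^{-2})$, but balanced random initialization gives order $f^{-1}$.

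These statements are asymptotic in time and concern the gradient flow. We do not estimate the prefactors or treat the stochastic iterates.

# Appendix

## A Results used from the literature

**(F1)** [2, 10] A bounded trajectory of an analytic gradient flow in Euclidean space converges. If it is nonconstant, the unit secants $(W(t)-W_\infty)/\|W(t)-W_\infty\|$ converge too.

**(F2)** [24, Theorem III.7] An equilibrium of a $C^2$ vector field has a local stable manifold and a $C^2$ local center-stable manifold, tangent to the corresponding spectral subspaces. Orbits in the former converge to the equilibrium. The latter contains every point whose forward orbit stays in a small neighborhood.

It follows, as in [11], that the points converging to equilibria with a positive eigenvalue form a null set. One covers these equilibria by countably many such neighborhoods and pulls back the local null sets by the integer-time flow maps. We call this the *covering argument*.

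**(F3)** [23, Section 5.1, reduction theorem] Suppose that an equilibrium of a smooth vector field has no eigenvalue with positive real part. For every finite $k$ there are local $C^k$ coordinates in which the system reads
$$\dot x=b(x),\qquad\dot n=A(x,n)\,n.$$
Here $Db(0)$ has its spectrum on the imaginary axis, and $A(0,0)$ has its spectrum in the open left half-plane.

**(F4)** [12] Near an equilibrium whose eigenvalues all have negative real part, the flow of a $C^2$ vector field is $C^1$-conjugate to its linearization.

**(F5)** [3, Section 2.9] A semialgebraic set is a finite union of analytic submanifolds.

**(F6)** [14] Any finite list of real numbers is the spectrum of a real symmetric matrix with constant diagonal.

## B Proofs for Section 4

### B.1 Proof of Proposition 1

*Stationary points.* At any stationary point $R\ne0$. Otherwise (2) would give $m_i=0$ for all $i$, and then $Y=UV^T=0$.

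Let $W$ be stationary with positive semidefinite Hessian. If $u_i=0$, perturb $(u_i,v_i)$ by $s(a,b)$. The coefficient of $s^2$ in $\mathcal I$ is $(1+\lambda)|a|^2|v_i|^2-2a^TRb$, which is negative for suitable $a,b$. The case $v_i=0$ is symmetric. So all $m_i>0$, and after rescaling we may assume $|u_i|=|v_i|$.

Now $Rv_i=\lambda m_iu_i$ and $R^Tu_i=\lambda m_iv_i$. Evaluating $u_j^TRv_i$ in two ways gives $m_i\,u_i\cdot u_j=m_j\,v_i\cdot v_j$. Together with the same identity for $(j,i)$, this shows that $u_i\cdot u_j=v_i\cdot v_j$, and that both vanish if $m_i\ne m_j$.

Suppose $m_i\ne m_j$. As in [17], rotate columns $i,j$ of both $U$ and $V$ by an angle $s$. This lowers $\mathcal I$ by $2\lambda(m_i-m_j)^2\sin^2s\cos^2s$, a contradiction. So all $m_i$ have a common value $\alpha'/\lambda$.

Let $\theta'_1\ge\dots\ge\theta'_f$ be the eigenvalues of $U^TU=V^TV$, and let $\Theta'$ be the diagonal matrix of the positive ones. Then $U=PX$ and $V=QX$, where $P,Q$ have orthonormal columns and $XX^T=\Theta'$. Stationarity gives

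$$
Y=P(\Theta'+\alpha'I)Q^T+Y',\qquad P^TY'=0,\qquad Y'Q=0.
$$

If $Y'\ne0$, let $a,b$ be its top unit singular vectors, and let $w$ be a unit eigenvector of $X^TX$ for $\theta'_f$. In the direction $(aw^T,bw^T)$, the second-order coefficient of $\mathcal I$ is $2(\theta'_f+\alpha'-\|Y'\|_{\rm op})$. Hence $\|Y'\|_{\rm op}\le\theta'_f+\alpha'$, so that $\theta'_j=(\sigma_j-\alpha')_+$ for all $j\le f$. Since $\sum_j\theta'_j=f\alpha'/\lambda$, equation (3) gives $\alpha'=\alpha$. Thus $W$ belongs to the set in (4).

The risk is constant on that set. It also attains its infimum, because its sublevel sets in $\{|u_i|=|v_i|\ \forall i\}$ are compact. This proves the first assertion.

*Avoidance.* Let $W^*\notin M$ be a stationary point in the closure of $\mathcal L_c$, and let $v$ be a unit Hessian eigenvector with negative eigenvalue. By (F2), there is a $C^2$ function $\varphi$ with $\nabla\varphi(W^*)=v$ that vanishes on the local center-stable manifold. By the covering argument, it suffices to show that $\{\varphi=0\}$ is null in $\mathcal L_c$ near $W^*$.

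If $W^*\in\mathcal L_c$, then $v$ is tangent to $\mathcal L_c$, because the normal space $S_{W^*}$ lies in the kernel of the Hessian. So $\{\varphi=0\}\cap\mathcal L_c$ is a hypersurface.

Otherwise $(u_i,v_i)=0$ at $W^*$ for some $i$. Then $c_i=0$, so by hypothesis $\max(e,h)\ge2$; say $e\ge2$. Since $\mathcal I$ is even in $(u_i,v_i)$, these coordinates form an invariant block of the Hessian, with quadratic form $-4a^TRb$. As $R\ne0$, we can choose $v$ in this block.

At almost every zero of $\varphi|_{\mathcal L_c}$, its first and second derivatives vanish. At such a zero, $\nabla_{(u_i,v_i)}\varphi=\mu(u_i,-v_i)$ for a scalar $\mu$, and $|\mu|\to\infty$ as the point tends to $W^*$. Move $u_i$ at unit speed along a great circle of the sphere of radius $|u_i|$. The second derivative of $\varphi$ along this curve is $-\mu+O(1)\ne0$. So there are no such zeros near $W^*$. ∎

### B.2 Proof of Proposition 2

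(a) Any element of $\mathcal Q$ extends to a full singular value decomposition of $Y$. Hence the pairs $(PX,QX)$ with $XX^T=\Theta$ form one orbit of the compact group of maps

$$
(U,V)\mapsto(O_1UO,\ O_2VO),\qquad O,O_1,O_2\text{ orthogonal},\quad O_1YO_2^T=Y. \tag{9}
$$

Rescaling is a diffeomorphism from $\mathcal L_0\times\{\Lambda\}$ onto $\{m_i>0\ \forall i\}$, so $\bar M$ is a submanifold. On it, $\|R\|$ and $\sum_im_i$ are constant. Since $\bar M\supseteq M$, we get $\mathcal K=0$ there.

By rescaling invariance it suffices to work at $y=(PX,QX)$. There $R=\alpha PQ^T+Y'$ with $P^TY'=0$ and $Y'Q=0$. Thus $RV=\alpha U$ and $R^TU=\alpha V$, which gives $\nabla\mathcal K=0$.

Write a direction as

$$
\dot U=P(\xi+\eta)+a,\qquad\dot V=Q(\xi-\eta)+b,\qquad P^Ta=0,\quad Q^Tb=0.
$$

Its squared norm is $2\|\xi\|^2+2\|\eta\|^2+\|a\|^2+\|b\|^2$. Using $2m_i=|u_i|^2+|v_i|^2-(|u_i|-|v_i|)^2$, the second-order coefficient of $\mathcal K$ is

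$$
\|\dot UV^T+U\dot V^T\|^2-2\langle R,\dot U\dot V^T\rangle+\alpha(\|\dot U\|^2+\|\dot V\|^2)-4\alpha\sum_i\frac{(x_i\cdot\eta_i)^2}{|x_i|^2}.
$$

This equals $\mathcal H_1(\xi)+\mathcal H_2(\eta)+\mathcal H_3(a,b)$, where

$$
\begin{aligned}
\mathcal H_1&=\|\xi X^T+X\xi^T\|^2,\\
\mathcal H_2&=\|\eta X^T-X\eta^T\|^2+4\alpha\sum_i|\eta_i^\perp|^2,\\
\mathcal H_3&=\|aX^T\|^2+\|bX^T\|^2+\alpha(\|a\|^2+\|b\|^2)-2\langle Y',ab^T\rangle .
\end{aligned}
$$

Here $\eta_i^\perp$ is the component of $\eta_i$ orthogonal to $x_i$.

The kernel of $\mathcal H_1$ is the tangent space of $\{XX^T=\Theta\}$. The kernel of $\mathcal H_2$ is $S_y$.

The operator of $\mathcal H_3$ acts on $\binom ab$ as right multiplication by $G+\alpha I$ minus left multiplication by $\left(\begin{smallmatrix}0&Y'\\Y'^T&0\end{smallmatrix}\right)$. So this block has the Hessian eigenvalues $2(\theta_j+\alpha-s)\ge0$, with $j\le f$ and $s\in\mathcal S$. Zero eigenvalues with $j>\rho$ give $B_y$. A zero eigenvalue with $j\le\rho$ means that $Y'$ has a singular pair with value $\sigma_j$. Its eigenvector arises by rotating the $j$th columns of $P,Q$ toward that pair, so it is tangent to $\bar M$.

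Conversely, $T_y\bar M$ lies in the kernel because $\nabla\mathcal K=0$ on $\bar M$. The sum with $B_y$ is direct because $P_\alpha^TU=0$ on $\bar M$.

(b) At a balanced minimizer, the term $\lambda|\Psi|^2$ adds $4\lambda\sum_i(x_i\cdot\xi_i)^2$ to $\mathcal H_1$. The Hessian eigenvalues on the $\xi$-block are therefore those of $\mathcal T^*\mathcal T$, where

$$
\mathcal T\xi=\bigl(\xi X^T+X\xi^T,\ -2\lambda\,\mathrm{Diag}(X^T\xi)\bigr)
$$

and pairs $(A,D)$ carry the squared norm $\|A\|^2+\|D\|^2/\lambda$. The adjoint is $\mathcal T^*(A,D)=2(AX-XD)$.

Let $X$ be connected. If $AX=XD$, then $GD$ is symmetric, so $D$ is scalar and $(A,D)\in\mathbb R(I,I)$. Thus $\zeta_X$ is the smallest positive eigenvalue of $\mathcal T\mathcal T^*$, and hence of the $\xi$-block. The positive eigenvalues of the $\eta$-block are at least $4\alpha\ge\zeta_X$. So $\omega_W=\min\{\beta,\zeta_X\}$.

If $G=\tau I$, then $X=\sqrt\tau O$ with $O$ orthogonal, and $\|\mathcal T^*(A,D)\|^2=4\tau\|O^TAO-D\|^2$. The positive eigenvalues of the $\xi$-block are $4\tau$ and $4\tau(1+\lambda)$. The $\eta$-block attains $4\alpha$ when $O^T\eta$ is symmetric with zero diagonal. So $\omega_W=\min\{\beta,4\tau,4\alpha\}$.

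For general $c$ we have $c_i=\tau(\Lambda_{ii}^2-\Lambda_{ii}^{-2})$, so $\Lambda_{ii}^{\pm2}\le\kappa_c$. The Hessian is congruent to the balanced one through the rescaling map. Each ordered eigenvalue therefore changes by a factor in $[\kappa_c^{-1},\kappa_c]$, by the min–max principle [20]. ∎

### B.3 Proof of Lemma 1

Let $\Pi_n$ be the leading $n\times n$ block of $(\pi_{jl})$, and let $t_n=\operatorname{Tr}\Pi_n$. The eigenvalues of $\Pi_n$ lie in $[0,1]$, where $d(x,\mathbb Z)\le2x(1-x)$. Hence

$$
d(t_n,\mathbb Z)\le2\operatorname{Tr}(\Pi_n-\Pi_n^2)=2\sum_{j\le n<l}\pi_{jl}^2 .
$$

Put $k_n=\lfloor t_n+\frac12\rfloor$ and $k_0=0$. Since $0\le t_n-t_{n-1}\le1$, each increment of $k_n$ is $0$ or $1$. Let $J$ be the set of $n$ where it is $1$. Then $|J|=k_f=\operatorname{rk}\Pi$, and summation by parts gives

$$
\operatorname{Tr}(G\Pi)-\sum_{j\in J}\theta_j=\sum_{n<f}(\theta_n-\theta_{n+1})(t_n-k_n).
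$$

Inserting the first estimate and summing over $n$ proves the lemma. ∎

### B.4 Proof of Theorem 3

*Cuts.* Put $\mu=\min\{\theta_\rho,g\gamma/2\}$. Let $E$ be an orthogonal projection in $\mathbb R^\rho$ and $\Pi$ a coordinate projection in $\mathbb R^f$, with $(E,\Pi)\ne(0,0),(I,I)$. We claim that $Z=EX-X\Pi$ satisfies

$$
\|Z\|^2\ge\mu. \tag{10}
$$

If $\Pi$ is $0$ or $I$, then $\|Z\|^2$ equals $\operatorname{Tr}(E\Theta)$ or $\operatorname{Tr}((I-E)\Theta)$, which is at least $\theta_\rho$.

Otherwise we use $G\Pi-\Pi G=Z^TX-X^TZ$. Choose an orthonormal basis of $\mathbb R^f$ in which $X=(\Theta^{1/2},0)$, and pad $Z$ with zero rows. The identity becomes

$$
(\theta_j-\theta_l)\pi_{jl}=\sqrt{\theta_l}\,Z_{lj}-\sqrt{\theta_j}\,Z_{jl}.
$$

By Cauchy–Schwarz, $g(\theta_j-\theta_l)\pi_{jl}^2\le Z_{jl}^2+Z_{lj}^2$ for $j<l$. Since $\operatorname{Tr}(G\Pi)=\tau\operatorname{rk}\Pi$, Lemma 1 gives $g\gamma\le2\|Z\|^2$. This proves (10).

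*Lower bound.* Let $(A,D)$ be admissible in (5). Let $A$ have eigenvalues $a_1\le\dots\le a_\rho$ and orthonormal eigenvectors $o_j$. Then

$$
\|AX-XD\|^2=\sum_{j,i}(a_j-d_i)^2(o_j\cdot x_i)^2 .
$$

Let $a_0$ and $a_{\rho+1}$ be the minimum and maximum of all the $a_j$ and $d_i$. Put $\Delta_k=a_{k+1}-a_k$ for $0\le k\le\rho$.

If $\Delta_k>0$, apply (10) to the spectral projections of $A$ and $D$ above the midpoint of $[a_k,a_{k+1}]$. This shows that the pairs $(a_j,d_i)$ separated by that midpoint have total weight $\sum(o_j\cdot x_i)^2\ge\mu$. No $a_j$ lies in the interior of the interval, so the segment joining such a pair covers at least half of it. Consequently

$$
\|AX-XD\|^2\ge\frac\mu4\sum_k\Delta_k^2\ge\frac{\mu\,(a_{\rho+1}-a_0)^2}{4(\rho+1)} .
$$

The variance of a distribution is at most a quarter of its squared range. The constraints in (5) thus imply $1\le(\rho+f/\lambda)(a_{\rho+1}-a_0)^2/4$. This proves (7).

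*Connectedness.* If $X$ is disconnected, the trace of a diagonal block of $G$ shows that $\gamma=0$. Conversely, if a set $J$ gives $\gamma=0$, apply (F6) to $(\theta_j)_{j\in J}$ and to $(\theta_j)_{j\notin J}$. The resulting block diagonal matrix is the Gram matrix of a disconnected frame.

*Upper bound.* Let $\rho\ge2$ and $\theta_\rho\ge3\tau$. The integer $k$ nearest to $\theta_1/\tau$ satisfies $1\le k\le f-\rho+1$. Taking $J$ to consist of $1$ and $k-1$ indices beyond $\rho$ shows that $\gamma\le\tau/2$.

Now let $J$ attain $\gamma$, and put $J'=J\cap[\rho]$ and $k=|J|$. Since $\gamma<\tau$, the set $J'$ is neither empty nor $[\rho]$. After replacing $J$ by its complement if necessary, $\sum_{j\in J'}\theta_j=k\tau+\gamma$.

Choose $j\in J'$ and $l\in[\rho]\setminus J'$. As in the spectral tetris construction [6], take the two columns

$$
\sqrt{\gamma/2}\;\mathbf e_j\pm\sqrt{\tau-\gamma/2}\;\mathbf e_l .
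$$

Subtracting their outer products from $\Theta$ leaves a diagonal matrix with entries at least $\tau$. Its traces over $J'$ and $[\rho]\setminus J'$ are $k\tau$ and $(f-k-2)\tau$. By (F6), we can complete the frame with $k$ columns supported on $J'$ and $f-k-2$ columns supported on $[\rho]\setminus J'$.

Let $E$ project onto the coordinates in $J'$, and let $\Pi$ select those $k$ columns. Then $\|EX-X\Pi\|^2=\gamma$. Shift $(E,\Pi)$ by a multiple of $(I,I)$ to meet the trace constraint, and use $\|\Pi-tI\|^2\ge k(f-k)/f$ for all $t$. This gives

$$
\zeta_X\le4\alpha\gamma\Bigl(\frac1{k\tau}+\frac1{(f-k)\tau}\Bigr)\le\frac{9\alpha\gamma}{\theta_\rho},
$$

since $k\tau\ge\frac56\theta_\rho$ and $(f-k)\tau\ge\theta_\rho$. ∎

### B.5 Proof of Proposition 3

We construct a short direction along which $\mathcal E$ has derivative about $2\mathcal E$. Constants may change from line to line.

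*A direction tangent to $\bar M$.* Let $y\in\bar M$ be close to the given minimizer, so that $|\psi|$ is small. For $I\subseteq[f]$, let $\Pi_I$ be the coordinate projection and let $\psi(I)=\sum_{i\in I}\psi_i$. Lemma 1 provides a set $J$ with

$$
\Bigl|\psi(I)-\sum_{j\in J}(\theta_j-\tau)\Bigr|\le C\|[G,\Pi_I]\|^2 .
$$

The sums over $J$ take finitely many values, and for small $|\psi|$ the one nearest to $\psi(I)$ is $0$. Hence $|\psi(I)|\le C\|[G,\Pi_I]\|^2$.

Any diagonal matrix $D$ is a multiple of the identity plus a sum $\sum_{k<f}\Delta_k\Pi_{I_k}$, with nested sets $I_k$ and $\Delta_k\ge0$. Comparing entries gives $\sum_k\Delta_k^2\|[G,\Pi_{I_k}]\|^2\le\|[G,D]\|^2$. Since $\sum_i\psi_i=0$, Cauchy–Schwarz yields

$$
\Bigl(\sum_id_i\psi_i\Bigr)^2\le\sum_k|\psi(I_k)|\cdot\sum_k\Delta_k^2|\psi(I_k)|\le C|\psi|\,\|[G,D]\|^2 .
$$

The map $D\mapsto[G,D]$ is the adjoint of the map $\Omega\mapsto\operatorname{diag}[G,\Omega]$ on skew-symmetric matrices. By duality, $\psi=\operatorname{diag}[G,\Omega]$ for some skew $\Omega$ with $\|\Omega\|\le C|\psi|^{1/2}$. The curve $X\mathrm e^{s\Omega}$ thus gives a vector $\dot y\in T_y\bar M$ with

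$$
d\psi(\dot y)=\psi,\qquad\|\dot y\|\le C|\psi|^{1/2}. \tag{11}
$$

*Transverse directions.* Use local tubular coordinates $(y,w,n)$ around $\bar M$. Here $w$ is a linear coordinate on $B_y$, and $n$ is a linear coordinate on a smooth complement of $T_y\bar M\oplus B_y$. Put $\delta=|n|+|w|^2$. We claim that

$$
\mathcal K\asymp\delta^2. \tag{12}
$$

If $\lambda$ is not borderline, there is no $w$, and (12) follows from Proposition 2(a).

If $\lambda$ is borderline, then $R_*=Y-P\Theta Q^T$ has operator norm $\alpha$. Expanding $\|R\|^2$ gives

$$
\mathcal K=\|UV^T-P\Theta Q^T\|^2+2\sum_i(\alpha m_i-u_i^TR_*v_i)\ \ge\ \|P_\alpha^TUV^TQ_\alpha\|^2 .
$$

By Proposition 2(a), the Taylor series of $\mathcal K$ in $(w,n)$ has no terms of type $1,w,n,w^2,wn$. Nonnegativity excludes $w^3$. The $n^2$ term is positive definite, so $|n|^2\le C(\mathcal K+|w|^4)$. Also $P_\alpha^TUV^TQ_\alpha=ww^T+o(|n|)$, so $|w|^2\le C\sqrt{\mathcal K}+o(|n|)$. Together these give (12).

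Directions in $B_y$ are orthogonal to the columns $u_i,v_i$, so $\Psi$ has no term linear in $w$. Thus $\Psi=\psi(y)+O(\delta)$ and $\mathcal E\asymp\delta^2+|\psi|^2$.

*Conclusion.* In these coordinates, take the vector $\mathsf v=(\dot y,\,w/2,\,n)$. Its length is $O(\mathcal E^{1/4})$. The leading terms of $\mathcal K$ have types $n^2,nw^2,w^4$, and those of $\Psi-\psi$ have types $n,w^2$. Euler's identity and (11) give

$$
d\mathcal K(\mathsf v)=2\mathcal K+O(\delta^{5/2}+\delta^2\|\dot y\|),\qquad
d\Psi(\mathsf v)=\Psi+O(\delta^{3/2}+\delta\|\dot y\|).
$$

Hence $d\mathcal E(\mathsf v)=2\mathcal E+O(\mathcal E^{5/4})$. Near the minimizer it follows that $\mathcal E\le C\mathcal E^{1/4}\|\nabla\mathcal E\|$. ∎

### B.6 Proof of Proposition 4

If $\lambda$ is borderline, then $B_W\subseteq\ker H$, and (12) shows that $F_W>0$ on $B_W\setminus\{0\}$. Assume from now on that $\lambda$ is not borderline.

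By Proposition 2(a), $\ker H=\ker d\psi\subseteq T_W\bar M$. By (9), each tangent vector of $\bar M$ is the velocity of a curve along which the Gram matrix is $\mathrm e^{-s\Omega}G\mathrm e^{s\Omega}$, for some skew $\Omega$. So the image of $d\psi$ is the orthogonal complement of $\{D:[G,D]=0\}$. If $I_1,\dots,I_k$ are the components of the graph of $G$, this image consists of the vectors with zero sum on each $I_a$.

If $k=1$, then $\psi$ is a submersion at $W$ into the sum-zero hyperplane. If $G=\tau I$, then $\psi\equiv0$ and $M=\bar M$. In both cases $W$ is nondegenerate, and (b) is vacuous. In the remaining case, $k\ge2$ and some component has at least two elements.

*The quartic form.* Use the coordinates $(y,n)$ of Appendix B.5, centered at $W$. Along the curve $(sz+s^2\phi_1,\,s^2\phi_2)$ with $z\in\ker d\psi$,

$$
s^{-4}\mathcal E\to\tfrac12\partial_n^2\mathcal K[\phi_2,\phi_2]+\lambda\bigl|\tfrac12d^2\psi[z,z]+d\psi(\phi_1)+\partial_n\Psi(\phi_2)\bigr|^2 .
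$$

The first term is positive definite in $\phi_2$. Minimizing over $\phi_1,\phi_2$ therefore gives a nonnegative quadratic form in $\frac12d^2\psi[z,z]$ whose kernel is exactly the image of $d\psi$. So

$$
F_W(z)=|q(z)|_\circ^2
$$

for some Euclidean norm $|\cdot|_\circ$ on $\mathbb R^k$. Here $q_a(z)$ is the $s^2$-coefficient of $\psi(I_a)$ along any curve in $\bar M$ with velocity $z$.

Choose an orthonormal eigenbasis of $G$ adapted to its blocks, and let $J_a$ index the eigenvectors of block $a$. In this basis,

$$
(\mathrm e^{-s\Omega}G\mathrm e^{s\Omega})_{jj}=\theta_j+s^2\sum_l(\theta_l-\theta_j)\Omega_{jl}^2+O(s^3).
$$

Therefore

$$
q=\sum_{a<b}q_{ab}(\Omega)\,(\mathbf e_a-\mathbf e_b),\qquad q_{ab}(\Omega)=\sum_{j\in J_a,\ l\in J_b}(\theta_l-\theta_j)\Omega_{jl}^2 .
$$

Any skew $\Omega$ supported on off-diagonal blocks has $\operatorname{diag}[G,\Omega]=0$, so it represents a vector in $\ker H$.

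The eigenvalues in each block have mean $\tau$. Hence the coefficients of $q_{ab}$ sum to zero, and *each $q_{ab}$ is either zero or indefinite*. A connected block of size at least two is not scalar, so some $q_{ab}$ is nonzero. Taking $\Omega$ supported on that pair of blocks shows that $F_W\not\equiv0$. This proves (a).

*A negative direction.* Let $F_W(z)>0$, and let $\Omega$ represent $z$. Define $\mu\in\mathbb R^k$ by $\mu\cdot x=\langle q(z),x\rangle_\circ$ for all $x$. Then

$$
F_W(z)=\sum_{a<b}(\mu_a-\mu_b)\,q_{ab}(\Omega).
$$

So for some $a<b$, the form $\tilde q=(\mu_a-\mu_b)q_{ab}$ is positive at $\Omega$. As $\tilde q$ is indefinite, there is an $\Omega'$ supported on the blocks $(a,b)$ and $(b,a)$ with $\tilde q(\Omega')<0$. Subtract a multiple of the corresponding part of $\Omega$ to make $\Omega'$ orthogonal to $\Omega$ with respect to $\tilde q$. This can only decrease $\tilde q(\Omega')$.

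The vector $z'\in\ker H$ represented by $\Omega'$ satisfies $q(z+sz')=q(z)+s^2q_{ab}(\Omega')(\mathbf e_a-\mathbf e_b)$. Hence

$$
F_W(z+sz')=F_W(z)+2s^2\tilde q(\Omega')+O(s^4),
$$

which proves (b). ∎

### B.7 Proof of Proposition 5

Apply (F3) to the flow on $\mathcal L_c$ at a minimizer $W^*$. We take $k$ large, since the constructions below lose only a fixed number of derivatives. In a small product neighborhood, $n(t)$ decays exponentially and all equilibria lie on the center manifold $\mathcal C=\{n=0\}$.

A trajectory $(x(t),n(t))$ has a *shadow* $(x(t),0)$. The shadow is itself a solution of (2), with the same limit. The set of points whose shadows lie in a given null subset of $\mathcal C$ is null in $\mathcal L_c$. By the covering argument, it suffices to prove the null set assertions in such neighborhoods.

**(a)** Let $W^*$ be nondegenerate. Near $W^*$, let $\Delta$ be the displacement of $W(t)$ from its nearest point in $M$. It is normal to $M$, so by continuity of the Hessian

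$$
\tfrac12\tfrac d{dt}\|\Delta\|^2=-\langle\Delta,\nabla\mathcal I\rangle\le-(\omega_{W^*}-\epsilon)\|\Delta\|^2 .
$$

We may assume $\epsilon<\omega_{W^*}$. Since $\|\dot W\|=O(\|\Delta\|)$, a trajectory starting close enough to $W^*$ never leaves the neighborhood. This proves the distance estimate and exponential convergence.

The manifold $M\cap\mathcal L_c$ lies in $\mathcal C$ and has the same dimension, so locally $b\equiv0$. Each fiber $\{x=\text{const}\}$ is then invariant. It contains one equilibrium $W_\infty$, whose linearization is diagonalizable with largest eigenvalue $-\omega_{W_\infty}$. By (F4), $\exp(\omega_{W_\infty}t)(W(t)-W_\infty)$ converges, and the limit is nonzero off a null subset of the fiber. Fubini's theorem completes (a).

**(b)** By Proposition 4(a), the degenerate minimizers in $\mathcal L_c$ form a semialgebraic set. By (F5), it is a finite union of submanifolds $N$, on each of which the Hessian has constant rank. Fix such an $N$ and a point $W^*\in N$. It suffices to consider trajectories that converge to points of $N$ near $W^*$.

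At a point of $N$, the linearization is $\mathrm{Diag}(Db(x),A(x,0))$. At $W^*$ we have $Db=0$, because the Hessian is symmetric. Constancy of the rank then forces $Db=0$ along $N$. Thus $\ker\nabla^2\mathcal I(W)=T_W\mathcal C\oplus S_W$ for $W\in N$. Being nonnegative, $\mathcal E|_{\mathcal C}$ vanishes to fourth order along $N$. Since $\nabla\mathcal I$ is tangent to $\mathcal C$, the flow on $\mathcal C$ is the gradient flow of $\mathcal E|_{\mathcal C}$ for the induced metric.

Take tubular coordinates $(y,z)$ on $\mathcal C$ with $N=\{z=0\}$, such that along $N$ the $z$-axes are orthonormal and orthogonal to $N$. Then

$$
\mathcal E=F_y(z)+O(|z|^5),\qquad\dot y=O(|z|^4),\qquad\dot z=-\nabla F_y(z)+O(|z|^4), \tag{13}
$$

where $F_y$ is a quartic form. Along curves in $\mathcal C$ through a point of $N$, the gradient is $O(s^3)$. By Step 4, the form $F_W$ at $W=(y,0)$ is therefore $F_y$ applied to the $z$-component. In particular $F_y\not\equiv0$, so $\dim N<\dim\mathcal C$.

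If the shadow lies in $N$, it is constant, and the trajectory converges exponentially. This happens only on a null set. Otherwise $z(t)\ne0$ for all $t$, and (13) gives $\frac d{dt}|z|^{-2}=O(1)$. Hence $|z(t)|\gtrsim t^{-1/2}$. Together with (8), this shows that the trajectory and its shadow are slow.

Now write $z=\ell\nu$ with $|\nu|=1$, and change time by $ds=\ell^2dt$. The system extends across $\ell=0$ as a $C^2$ vector field:

$$
y'=O(\ell^2),\qquad\ell'=-4\ell F_y(\nu)+O(\ell^2),\qquad\nu'=-\nabla_{\mathbb S}F_y(\nu)+O(\ell). \tag{14}
$$

Here $\nabla_{\mathbb S}$ is the gradient on the unit sphere.

Let $y^*$ correspond to $W^*$, and let $\nu^*$ maximize $F_{y^*}$ on the sphere. Then $(y^*,0,\nu^*)$ is an equilibrium of (14). The covector $d\ell$ is a left eigenvector of its linearization, with eigenvalue $-4F_{y^*}(\nu^*)<0$. So the stable manifold contains a point with $\ell>0$. Its orbit is a nonconstant trajectory in $\mathcal C$ that converges to $W^*$, and it is therefore slow.

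**(c)** Let $\lambda$ not be borderline, and consider a nonconstant trajectory in $\mathcal C$ converging to $(y_\infty,0)\in N$. We have $\ell\asymp t^{-1/2}$, and (13) gives $|y-y_\infty|=O(1/t)=o(\ell)$. The convergence of secants in (F1) thus implies that $\nu(t)$ has a limit $\nu_\infty$.

Since $\int\ell^2dt=\infty$, the point $(y_\infty,0,\nu_\infty)$ is an equilibrium of (14). Write $F=F_{y_\infty}$. Slowness gives $F(\nu_\infty)=\lim\mathcal E/\ell^4>0$, and Euler's identity gives $\nabla F(\nu_\infty)=4F(\nu_\infty)\nu_\infty$.

By Proposition 4(b), there is a $z'$ with $F(\nu_\infty+sz')=F(\nu_\infty)-as^2+O(s^4)$ and $a>0$. We may take $z'$ in the $z$-space, since $F_W$ depends only on that component. The linear term vanishes, so $z'\perp\nu_\infty$. Normalizing $\nu_\infty+sz'$ only lowers $F$ further. Hence the Hessian of $F$ on the sphere has a negative eigenvalue at $\nu_\infty$.

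The sphere $\{y=y_\infty,\ \ell=0\}$ is invariant under (14), so the linearization of (14) has a positive eigenvalue. By (F2), the points converging to such equilibria form a null set. Polar coordinates are a diffeomorphism on $\{\ell>0\}$, and $N$ is null in $\mathcal C$. So the points of $\mathcal C$ that converge to $N$ within the neighborhood form a null set. ∎

### B.8 Proof of Proposition 6

Put $\hat z_i=(\hat u_i,\hat v_i)$. Since $e+h\ge3$, the law of $\hat z_i$ gives no mass to proper linear subspaces. We work on the almost sure event on which:

- the empirical law of the $\hat z_i$ converges to this law;
- for all large $f$, the vectors $\hat z_1,\dots,\hat z_f$ span $\mathbb R^{e+h}$;
- for all large $f$, the flow converges to a minimizer $(PX,QX)$.

On $\mathcal L_0$, equation (2) for $z_i=(u_i,v_i)$ reads

$$
\dot z_i=2\mathcal Rz_i-\lambda|z_i|^2z_i,\qquad\mathcal R=\begin{pmatrix}0&R\\R^T&0\end{pmatrix}.
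$$

Thus $z_i(t)=\exp(-\lambda\int_0^t|z_i|^2)\,\Phi(t)z_i(0)$, where $\dot\Phi=2\mathcal R\Phi$ and $\Phi(0)=I$. As $z_i(t)$ has a nonzero limit, $\|\Phi(t)\|\to\infty$. The matrix $\mathsf J=\mathrm{Diag}(I_e,-I_h)$ anticommutes with $\mathcal R$, so $\Phi\mathsf J\Phi^T=\mathsf J$. (The same identity is used without dropout in [27].)

Let $\Phi_\infty$ be a limit point of $\Phi/\|\Phi\|$. Then $\Phi_\infty\mathsf J\Phi_\infty^T=0$, and $\Phi_\infty\hat z_i$ is a nonnegative multiple of $(Px_i,Qx_i)$. Since the $\hat z_i$ span, $\Phi_\infty=\binom PQB_f$ for an $r\times(e+h)$ matrix $B_f$. This matrix satisfies

$$
\|B_f\|^2=\tfrac12,\qquad B_f\mathsf JB_f^T=0,\qquad B_f\hat z_i\in[0,\infty)\,x_i .
$$

Along a subsequence of widths, $B_f\to B\ne0$. The maps $z\mapsto B_fz/|B_fz|$ then converge uniformly on compact sets disjoint from $\ker B$, and $\ker B$ has zero mass. So the empirical law of the $x_i/\sqrt\tau$ converges to the law of $B\hat z/|B\hat z|$, where $B$ is held fixed and $\hat z=(\hat u,\hat v)$ is a fresh sample.

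The second moment matrix of this law is $\lim\Theta/(f\tau)=\mathrm{Diag}(\sigma_1,\dots,\sigma_r)/\|Y\|_*$. It is invertible, so $B$ has rank $r$.

Write $B=(B',B'')$ with $e$ and $h$ columns. From $B\mathsf JB^T=0$ we get $B'B'^T=B''B''^T=C^2$ for a positive definite $C$. The matrices $C^{-1}B'$ and $C^{-1}B''$ have orthonormal rows. So $C^{-1}B'\hat u$ and $C^{-1}B''\hat v$ are independent and spherically symmetric in $\mathbb R^r$. Their sum is spherically symmetric and almost surely nonzero. Hence $B\hat z/|B\hat z|$ is angular Gaussian, with covariance parameter $C^2$. ∎

### B.9 Proof of Lemma 2

Choose coordinates in which $\xi$ has independent entries with variances $s_j>0$, and put $y_j=x_j^2$. Using $\sum_jy_j=1$ and the symmetry under sign changes, the right-hand side minus the left-hand side equals

$$
\sum_{j<k}(A_{jj}-A_{kk})^2\bigl(2\,\mathbb Ey_jy_k-\mathbb Ey_j\,\mathbb Ey_k\bigr)+\sum_{j<k}A_{jk}^2\bigl(\mathbb Ey_j+\mathbb Ey_k-8\,\mathbb Ey_jy_k\bigr). \tag{15}
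$$

We show that both brackets are nonnegative. Fix $j<k$, and put

$$
L_l(t)=\mathbb E\,\mathrm e^{-t\xi_l^2/2}=(1+s_lt)^{-1/2},\qquad K=\prod_{l\ne j,k}L_l .
$$

The identities $a^{-1}=\int_0^\infty\mathrm e^{-ta}dt$ and $a^{-2}=\int_0^\infty t\,\mathrm e^{-ta}dt$, applied to $a=|\xi|^2/2$, give

$$
\mathbb Ey_j=-\int_0^\infty L_j'L_kK\,dt,\qquad\mathbb Ey_jy_k=\int_0^\infty tL_j'L_k'K\,dt .
$$

Define the strictly increasing functions $\Gamma_j(t)=-\int_0^tL_j'L_k$ and $\Gamma_k(t)=-\int_0^tL_jL_k'$. They satisfy

$$
\Gamma_j+\Gamma_k=1-L_jL_k,\qquad(\Gamma_j\Gamma_k)'=2tL_j'L_k'. \tag{16}
$$

The first identity is immediate. For the second, let $s_j\ne s_k$ and $w=L_j/L_k$. Then $w'=\frac12(s_k-s_j)L_j^3L_k$, which gives

$$
\Gamma_j=\frac{s_j(w-1)}{s_k-s_j},\qquad\Gamma_k=\frac{s_k(1-w^{-1})}{s_k-s_j}.
$$

Using $1-w^{-2}=(s_k-s_j)tL_k^2$, we obtain $(\Gamma_j\Gamma_k)'=\frac12s_js_k\,tL_j^3L_k^3=2tL_j'L_k'$. The case $s_j=s_k$ follows by continuity.

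Let $T\in(0,\infty]$ be a random variable with $\mathbb P(T>t)=K(t)$. Then

$$
\mathbb Ey_j=\mathbb E\,\Gamma_j(T),\qquad\mathbb Ey_k=\mathbb E\,\Gamma_k(T),\qquad2\,\mathbb Ey_jy_k=\mathbb E\,\Gamma_j(T)\Gamma_k(T).
$$

The first bracket in (15) is the covariance of two increasing functions of $T$, so it is nonnegative. The second is nonnegative because (16) gives $4\Gamma_j\Gamma_k\le(\Gamma_j+\Gamma_k)^2\le\Gamma_j+\Gamma_k$.

If $r\ge3$, then $T$ is finite and has a density, and both brackets are strictly positive. In that case (15) vanishes only for scalar $A$. ∎
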